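\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Variable-Rate Slepian-Wolf Redundancy to Within $O(1/n)$ for Positive Correlated Memoryless Sources Below the Critical Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum expected length of a variable-rate Slepian-Wolf code is determined to within a bounded number of bits. The source and side information are memoryless, finite-valued and dependent, with a positive joint distribution; some distributions with zeros are also covered. The result is uniform over error probabilities $e^{-nE_0}\le\epsilon\le1$, where $E_0$ is any fixed positive number below the critical exponent. There are two regimes, which meet at an error probability of order $1/\sqrt{n\ln n}$. Below that point the length is a sphere-packing expression minus $\frac12\ln n$. Above it, the optimum is reached within $O(1)$ by discarding some source sequences. For fixed $\epsilon\in(0,1)$ the second-order term has order $\sqrt{n\ln n}$.
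\end{abstract}

\section{Introduction}
An encoder sees $n$ letters $X^n$ of a memoryless source and describes them by a word of a binary prefix code. A decoder must recover $X^n$ from this word and from a correlated sequence $Y^n$ that is hidden from the encoder. We ask for the least expected length $L_n(\epsilon)$, in nats, that allows an average error probability of at most $\epsilon$.

By the theorem of Slepian and Wolf (SW) \cite{SW}, every rate above $H=H(X|Y)$ allows a vanishing error probability. The price of a finite blocklength is measured by the {\em redundancy} $L_n(\epsilon)/n-H$.

He {\em et al.} \cite{he} proved that the redundancy is $(d_v+o(1))\sqrt{-\ln\epsilon_n/n}$ for a constant $d_v$, under conditions on the speed at which $\epsilon_n$ vanishes. Kuzuoka \cite{kuz1}, \cite{kuz2} simplified the achievability part. Xu \cite{xu} stated bounds with explicit remainders for positive sources: an upper bound whose remainder includes $O(1/\sqrt n)$, and a lower bound at $\epsilon_n=1/\sqrt{n\ln n}$. Chen {\em et al.} \cite{chen} studied exponentially small and non-vanishing error probabilities to first order, and Kuzuoka and Watanabe \cite{kw} gave one-shot bounds. To our knowledge, no term beyond the leading term of the variable-rate redundancy has been determined. Fixed-rate codes are better understood \cite{tk}, \cite{hay} and are not treated here.

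This paper finds $L_n(\epsilon)$ to within $O(1)$, and so the redundancy to within $O(1/n)$. The alphabets are finite and the source satisfies condition (A) of Section II, which holds whenever $P_{XY}$ is positive and $I(X;Y)>0$. Fix a positive $E_0$ below the critical exponent. Let $V=\E\Var[\ln P_{X|Y}(X|Y)\,|\,X]$, let $\phi$ and $Q$ be the standard normal density and tail, and put
\begin{equation}\label{zn}
z_n=\sqrt{\ln\frac{nH^2}{2\pi V}},\qquad \delta_n=Q(z_n)\sim\frac{\sqrt V}{H\sqrt{n\ln n}}.
\end{equation}
Theorems 1--4 together state that, uniformly in $\epsilon$,
\begin{equation}\label{main}
L_n(\epsilon)=\begin{cases}F_n(\epsilon)+O(1),& e^{-nE_0}\le\epsilon\le\delta_n,\\
G_n(\epsilon)+O(1),&\delta_n\le\epsilon\le1,\end{cases}
\end{equation}
where
\begin{align}
F_n(\epsilon)&=n\,\psi\!\left(\frac{Q^{-1}(\epsilon)}{\sqrt n}\right)-\frac12\ln n,\label{F}\\
G_n(\epsilon)&=(1-\epsilon)\left[nH+\sqrt{nV}\left(z_n+\frac{Q(z_n)}{\phi(z_n)}\right)+\Big(\kappa-\frac12\Big)\ln n\right]-\omega_n\,\phi(Q^{-1}(\epsilon)).\label{G}
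\end{align}
The function $\psi(s)=H+\sqrt Vs+\kappa s^2+O(s^3)$, the constant $\kappa$ and the number $\omega_n=O(\sqrt n)$ are given by the single-letter formulas \eqref{kappa} and \eqref{psi}.

For fixed $\epsilon\in(0,1)$, the second term of \eqref{G} is asymptotic to $(1-\epsilon)\sqrt{Vn\ln n}$. If the encoder also sees $Y^n$, the least length is $(1-\epsilon)nH+O(\sqrt n)$ \cite{st}. Hiding the side information therefore costs order $\sqrt{n\ln n}$ for our sources. Our converse also corrects a constant. Theorem 3 of \cite{xu} is printed with $d_v=\sqrt V$, whereas the true value is $\sqrt{2V}$ (Corollary 1).

Several tools come from earlier work. Binning within type classes is used in \cite{he}, \cite{xu}. The truncated union bound and the auxiliary output distribution in the converse follow \cite{ppv}. For constant-composition channel codes, the term $\frac12\ln n$ is studied in \cite{smg}, and tilted output distributions are combined with sharp tail estimates in \cite{aw}, \cite{nak}. The constant $\kappa$ is an analogue of the channel skewness of \cite{yke}. Discarding the most expensive sequences is the strategy of \cite{kpv}, and a similar balance between two kinds of error gives a $\sqrt{n\ln n}$ term in power control \cite{ycdp}. As in \cite{kw}, a converse must allow each source sequence its own error probability. The main new step is Lemma 7, which handles all such allocations at once with a loss of only $O(1)$.

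Section II contains the notation and the probabilistic estimates. Section III constructs codes for the two regimes, and Section IV proves the matching lower bounds.

\section{Preliminary}
\subsection{Notation}
The pairs $(X_i,Y_i)$ are i.i.d.\ on a finite set $\mathcal X\times\mathcal Y$, and both marginals are positive. Write $P=P_X$, $W=P_{Y|X}$, $d=|\mathcal X|$ and $\mathcal S=\{(x,y):W(y|x)>0\}$. We assume the following throughout.
\begin{quote}
(A) The bipartite graph with edge set $\mathcal S$ is connected, and $\ln W(y|x)$ is not {\em additive}, that is, not equal on $\mathcal S$ to a function of $x$ plus a function of $y$.
\end{quote}
For positive $P_{XY}$, additivity means independence, so (A) reduces to $I(X;Y)>0$. Condition (A) excludes, for example, erasure side information. It implies $H>0$ and $V>0$, since $H=0$ or $V=0$ would make $\ln W$ additive.

Let $j_0(x,y)=-\ln P_{X|Y}(x|y)$ on $\mathcal S$, and define
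\begin{align*}
h(x)&=\E[j_0(X,Y)|X=x],& v(x)&=\Var[j_0(X,Y)|X=x],\\
\rho(y)&=\E[j_0(X,Y)-h(X)|Y=y],& k(x)&=\tfrac12v(x)+\E[\rho(Y)|X=x].
\end{align*}
Then $H=\E h(X)$ and $V=\E v(X)$. Put $U=\Var h(X)$, $V_\rho=\E\rho(Y)^2$, $M_3=\E(j_0(X,Y)-h(X))^3$, and
\begin{equation}\label{kappa}
\kappa=\frac{M_3+3V_\rho}{6V}-\frac12,\qquad
\omega_n=\left(\Var\Big[\sqrt n\,h(X)+\frac{z_n}{\sqrt V}\,k(X)\Big]\right)^{1/2}.
\end{equation}
With the usual notation for mutual information and conditional divergence, let
\begin{equation}\label{psi}
\psi(s)=H(X)-\min\big\{I(P;\tilde W):D(\tilde W\|W|P)\le s^2/2\big\}.
\end{equation}
We abbreviate $\Psi(\alpha)=\phi(Q^{-1}(\alpha))$, with $\Psi(0)=\Psi(1)=0$. Note that \eqref{zn} is equivalent to
\begin{equation}\label{balance}
nH\phi(z_n)=\sqrt{nV}.
\end{equation}
The class of sequences of type $t$ is $T_t$. For $x^n\in T_t$ let $\Delta(x^n)=n\|t-P\|^2$, in the Euclidean norm. Then $\E\Delta(X^n)\le1$.

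\subsection{The Tilted Channel}
For $0\le\theta\le\frac12$, let $W_\theta$ minimize $(1-\theta)D(\tilde W\|W|P)+\theta I(P;\tilde W)$ over channels $\tilde W$ that vanish outside $\mathcal S$. The objective is continuous and strictly convex in $\tilde W$, so $W_\theta$ is unique and continuous in $\theta$. Let $q_\theta$ be its output distribution under $P$, and let $s(\theta)=\sqrt{2D(W_\theta\|W|P)}$. The {\em critical exponent} is $E_{\rm cr}=D(W_{1/2}\|W|P)$. The next facts are standard (cf.\ \cite{aw}, \cite{nak}).

\begin{lemma}\label{tilt}
For each $x$, $W_\theta(y|x)$ is proportional to $W(y|x)^{1-\theta}q_\theta(y)^\theta$. Moreover $q_\theta(y)\ge P_Y(y)^2$, the function $s(\theta)$ increases strictly from $s(0)=0$, and $\psi(s(\theta))=H(X)-I(P;W_\theta)$.
\end{lemma}
\begin{IEEEproof}
Suppose $W_\theta$ had a zero on $\mathcal S$. Mixing it with $W$, with small weight $\xi$, would lower the divergence by order $\xi\ln(1/\xi)$. By convexity it would raise the mutual information by at most $O(\xi)$. So there is no such zero.

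Since $I(P;\tilde W)=\min_qD(\tilde W\|q|P)$, the channel $W_\theta$ also minimizes $(1-\theta)D(\tilde W\|W|P)+\theta D(\tilde W\|q_\theta|P)$. This gives its form. The normalizing sums are at most $1$ by H\"older's inequality. Hence $q_\theta(y)^{1-\theta}\ge\sum_xP(x)W(y|x)^{1-\theta}\ge P_Y(y)$.

Let $\theta<\theta'$. Then $W_\theta\ne W_{\theta'}$, as otherwise $(\theta'-\theta)\ln W$ would be additive. Write $D,I$ and $D',I'$ for the divergences and mutual informations of the two channels. Optimality gives
\[
\tfrac{\theta}{1-\theta}(I-I')<D'-D<\tfrac{\theta'}{1-\theta'}(I-I').
\]
So $I>I'$ and $D'>D$. Finally, for $\theta>0$ a channel with divergence at most $D$ cannot have mutual information below $I$, which proves the last claim.
\end{IEEEproof}

{\em Conventions.} Fix $E_0\in(0,E_{\rm cr})$. All later arguments use a parameter $z$ with
\[
z_n\le z\le\sqrt{2nE_0},\qquad \delta=Q(z),\qquad s=z/\sqrt n,
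\]
and the value $\theta$ with $s(\theta)=s$. This $\theta$ is bounded away from $\frac12$. Positive constants $c,C$, whose values may change, and all $O(\cdot)$ terms depend only on $P_{XY}$ and $E_0$. So does the threshold in ``$n$ is large'', which we always assume. In particular $z\ge2$.

Define
\[
j(x,y)=\ln\frac{q_\theta(y)}{P(x)W(y|x)},\qquad
\Lambda_x(\lambda)=\ln\E[e^{\lambda j(x,Y)}|X=x],\qquad \Lambda_t=\sum_xt(x)\Lambda_x .
\]
The triples $(q,t,\lambda)$ with $q\ge P_Y^2$, $t\ge P/2$ and $0\le\lambda\le1$ form a compact set. With $q$ in place of $q_\theta$, the function $\Lambda_t''(\lambda)$ is smooth on this set, and it is positive because $\ln W$ is not additive. Thus $c\le\Lambda_t''(\lambda)\le C$. It follows that
\begin{equation}\label{u}
u_t(\lambda):=\sqrt{2(\lambda\Lambda_t'(\lambda)-\Lambda_t(\lambda))}
=\lambda\Big(2\int_0^1\xi\Lambda_t''(\xi\lambda)\,d\xi\Big)^{1/2}
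\end{equation}
is smooth there, including at $\lambda=0$, and that $u_t'=\lambda\Lambda_t''/u_t$ lies in $[c,C]$.

By Lemma \ref{tilt}, $W_\theta(y|x)=W(y|x)e^{\theta j(x,y)-\Lambda_x(\theta)}$. Taking expectations under $P$ and $W_\theta$ gives
\[
u_P(\theta)=s,\qquad \Lambda_P'(\theta)=H(X)-I(P;W_\theta)+s^2/2=\psi(s)+s^2/2.
\]
In particular $c\le s/\theta\le C$. Set
\begin{equation}\label{A}
b=\frac{(1-\theta)s}{\theta},\qquad a(x)=\frac{\Lambda_x(\theta)}{\theta}+\frac{bs}{2},\qquad
A(x^n)=\sum_{i=1}^na(x_i)-\frac12\ln n.
\end{equation}
Then $c\le b\le C$, $a(x)=\Lambda_x'(0)+O(s)$ is bounded, and $\E a(X)=\Lambda_P'(\theta)-s^2/2=\psi(s)$. Hence
\begin{equation}\label{mean}
\bar A:=\E A(X^n)=n\psi(s)-\tfrac12\ln n.
\end{equation}
We shall see that $A(x^n)$ is essentially the length needed to convey $x^n$ with conditional error probability $\delta$.

\begin{lemma}\label{expand}
As $s\to0$,
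\[
b=\sqrt V+O(s),\qquad a(x)=h(x)+\frac{s\,k(x)}{\sqrt V}+\frac{bs}2+O(s^2),\qquad
\psi(s)=H+\sqrt Vs+\kappa s^2+O(s^3).
\]
\end{lemma}
\begin{IEEEproof}
The distribution $q_\theta$ solves
\[
q(y)=\sum_xP(x)\frac{W(y|x)^{1-\theta}q(y)^\theta}{\sum_{y'}W(y'|x)^{1-\theta}q(y')^\theta}.
\]
At $\theta=0$ the right side does not depend on $q$. By the implicit function theorem and continuity, $q_\theta$ is smooth near $0$. Differentiation shows that its derivative at $0$ is $P_Y(y)\rho(y)$. So $j(x,y)=j_0(x,y)+\theta\rho(y)+O(\theta^2)$, and $\Lambda_x(\theta)/\theta=h(x)+\theta k(x)+O(\theta^2)$. By \eqref{u}, $s=\theta\sqrt V+O(\theta^2)$. This proves the first two claims. Next,
\[
\Lambda_P'(0)=H-D(P_Y\|q_\theta)=H-\tfrac12\theta^2V_\rho+O(\theta^3),\quad
\Lambda_P''(0)=V+2\theta V_\rho+O(\theta^2),\quad \Lambda_P'''(0)=M_3+O(\theta).
\]
Inserting the Taylor expansion of $\Lambda_P$ into $\psi(s)=\E a(X)$ yields
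\[
\psi(s)=H+\Big(\frac{\theta V}2+\frac{s^2}{2\theta}\Big)+\theta^2\Big(\frac{V_\rho}2+\frac{M_3}6\Big)-\frac{s^2}2+O(s^3).
\]
The first bracket equals $s\sqrt V+(\theta\sqrt V-s)^2/(2\theta)=s\sqrt V+O(s^3)$, and $\theta^2=s^2/V+O(s^3)$.
\end{IEEEproof}

\subsection{Tail Estimates Given the Source Sequence}
Fix a small constant $\eta>0$ and call a distribution $t$ {\em near} if $\|t-P\|\le\eta$. Let $t$ be near, $u\ge0$ and $|u-s|\le\eta$. Since $u_t(0)=0$, $u_t(\theta)=s+O(\eta)$ and $u_t'\ge c$, the equation $u_t(\lambda)=u$ has a unique solution $\lambda(t,u)=\theta+O(\eta)$. We take $\eta$ so small that
\begin{equation}\label{eta}
t\ge P/2,\qquad 1-\theta-\lambda(t,u)\ge c,\qquad \sum_xt(x)a(x)\ge H/2.
\end{equation}
The last condition is possible because $\psi(s)\ge H$. Define $\Gamma(t,u)=\Lambda_t'(\lambda(t,u))$.

\begin{lemma}\label{gamma}
For such $t$ and $u$,
\begin{align}
(1-\theta)\Gamma(t,s)+\Lambda_t(\theta)&\le\sum_xt(x)a(x),\label{gup}\\
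\Gamma(t,u)-\frac{u^2}2&\ge\sum_xt(x)a(x)+b(u-s)-C\big(\|t-P\|^2+(u-s)^2\big).\label{glow}
\end{align}
\end{lemma}
\begin{IEEEproof}
The convex function $\Lambda_t$ lies above its tangent at $\lambda(t,u)$. Evaluated at $\theta$, this says
\[
\Gamma(t,u)\le\frac{\Lambda_t(\theta)+u^2/2}{\theta},
\]
which gives \eqref{gup}. Equality holds at the interior point $(P,s)$, so the two sides have the same gradient there. The first-order Taylor polynomial of $\Gamma(t,u)-u^2/2$ at $(P,s)$ is therefore $\sum_xt(x)a(x)+b(u-s)$. The second derivatives of $\Gamma$ are bounded, by implicit differentiation of \eqref{u} and $u_t'\ge c$. This proves \eqref{glow}.
\end{IEEEproof}

Because $j$ is bounded, there is a constant $\nu>0$ with $\sum_xt(x)W(y|x)e^{\lambda j(x,y)-\Lambda_x(\lambda)}\ge2\nu$ for all $y$, all near $t$ and all $\lambda\in[0,1]$. Call $y^n$ {\em regular} if it contains every symbol at least $\nu n$ times. Put $\chi(y^n)=1$ for regular $y^n$, and $\chi(y^n)=n^{d/2}$ otherwise.

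\begin{lemma}\label{tail}
There is a constant $K>0$ with the following property. Let $x^n$ have a near type $t$, let $|w-z|\le1$, and put $\gamma=n\Gamma(t,w/\sqrt n)$. For $Y^n\sim W^n(\cdot|x^n)$ and $J=\sum_ij(x_i,Y_i)$,
\begin{align}
\Pr\{J>\gamma-K\}&\ge Q(w)+\phi(w)/\sqrt n,\label{tlow}\\
\E\big[\chi(Y^n)\min\{1,e^{(1-\theta)(J-\gamma-K)}\}\big]&\le Q(w).\label{tup}
\end{align}
\end{lemma}
\begin{IEEEproof}
In this proof $c$ and $C$ do not depend on $K$. Let $\lambda=\lambda(t,w/\sqrt n)$, so that $c\le\lambda\sqrt n/w\le C$. Let $\tilde\E$ refer to the law with density $e^{\lambda J-n\Lambda_t(\lambda)}$ with respect to $W^n(\cdot|x^n)$. Since $n\Lambda_t(\lambda)=\lambda\gamma-w^2/2$,
\begin{equation}\label{change}
\E[\,\cdot\,]=e^{-w^2/2}\,\tilde\E[e^{-\lambda(J-\gamma)}\,\cdot\,].
\end{equation}
Under the new law, $J-\gamma$ is a centered sum of independent bounded variables with variance $\sigma^2=n\Lambda_t''(\lambda)\in[cn,Cn]$. Let $Z\sim\mathcal N(0,\sigma^2)$. If $f:\mathbb R\to[0,1]$ is unimodal, its upper level sets are intervals. The Berry-Esseen theorem then gives
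\begin{equation}\label{be}
|\tilde\E f(J-\gamma)-\E f(Z)|\le C/\sqrt n.
\end{equation}

Let $m(w)=e^{w^2/2}Q(w)=(2\pi)^{-1/2}\int_0^\infty e^{-w\xi-\xi^2/2}d\xi$. Then $|m'(w)|\le w^{-2}$, and $m(w)\ge c/w$ for $w\ge1$. By \eqref{u}, the ratio $\lambda\sigma/w$ is $1+O(\lambda)$ and is at least $c$. Hence
\begin{equation}\label{mills}
\E[e^{-\lambda Z};Z>0]=m(\lambda\sigma)=m(w)+O(\lambda/w)=m(w)+O(1/\sqrt n).
\end{equation}

For \eqref{tlow}, take $f(\xi)=\min\{1,e^{-\lambda\xi}\}1\{\xi>-K\}$. When $n\ge K^2$ we have $\Pr\{-K<Z\le0\}\ge cK/\sqrt n$. So \eqref{change}--\eqref{mills} give
\[
\Pr\{J>\gamma-K\}\ge e^{-w^2/2}\big(m(w)+(cK-C)/\sqrt n\big),
\]
which suffices for large $K$.

For \eqref{tup}, take $f(\xi)=e^{-\lambda\xi}\min\{1,e^{(1-\theta)\xi}\}$. By \eqref{eta}, $f$ is unimodal with maximum $1$, and $\int_{-\infty}^0f\le C$. The left side of \eqref{tup} equals $e^{-w^2/2-\lambda K}\,\tilde\E[\chi(Y^n)f(J-\gamma-K)]$. By Hoeffding's inequality, irregular sequences contribute at most $Cn^{d/2}e^{-cn}$ to the last expectation. The density of $Z-K$ is at most that of $Z$ on the positive axis, and at most $C/\sqrt n$ everywhere. So $\E f(Z-K)\le m(\lambda\sigma)+C/\sqrt n$. By \eqref{be} and \eqref{mills}, the left side of \eqref{tup} is at most
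\[
e^{-w^2/2-\lambda K}\big(m(w)+C/\sqrt n\big)\le Q(w)\,e^{-\lambda K}(1+C\lambda).
\]
This is at most $Q(w)$ when $K\ge C$.
\end{IEEEproof}

\subsection{A Truncated Mean}
We use the mean central limit theorem \cite{gold}. If $S$ is a sum of $n$ independent copies of a nonconstant variable $\xi$, and $Z$ is normal with the mean and variance of $S$, then every $1$-Lipschitz $f$ satisfies
\begin{equation}\label{mclt}
|\E f(S)-\E f(Z)|\le\E|\xi-\E\xi|^3/\Var\xi.
\end{equation}
The right side is at most $\max|\xi-\E\xi|$, however small the variance is.

\begin{lemma}\label{trunc}
Take $z=z_n$. Let $\omega$ be the standard deviation of $A=A(X^n)$, and put $R(\alpha)=(1-\alpha)\bar A-\omega\Psi(\alpha)$ for $0\le\alpha\le1$.
\begin{enumerate}
\item For all real $\tau$, $\E\min\{A,\tau\}-\tau\alpha\le R(\alpha)+C$. If $0<\alpha<1$ and $\tau=\bar A+\omega Q^{-1}(\alpha)$, the left side is at least $R(\alpha)-C$.
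\item If $|\alpha-\alpha'|\le1/n$, then $|R(\alpha)-R(\alpha')|\le C$.
\item If $\delta_n\le\epsilon\le1$ and $\alpha=(\epsilon-\delta_n)/(1-\delta_n)$, then $R(\alpha)=G_n(\epsilon)+O(1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part 1 is immediate if $\omega=0$. Otherwise \eqref{mclt} lets us replace $A$ by $Z\sim\mathcal N(\bar A,\omega^2)$ at a cost $O(1)$. The concave function $\tau\mapsto\E\min\{Z,\tau\}-\tau\alpha$ is largest when $\Pr\{Z>\tau\}=\alpha$, where it equals $\E[Z;Z\le\tau]=R(\alpha)$. The upper bound extends to $\alpha\in\{0,1\}$ by continuity.

The function $\Psi$ is concave, symmetric about $\frac12$ and zero at the endpoints. Therefore $|\Psi(\alpha)-\Psi(\alpha')|\le\Psi(|\alpha-\alpha'|)$. Part 2 follows from $\bar A=O(n)$, $\omega=O(\sqrt n)$ and $\Psi(1/n)=O(\sqrt{\ln n}/n)$.

In part 3, $0\le\epsilon-\alpha\le\delta_n$, so $\omega|\Psi(\alpha)-\Psi(\epsilon)|\le\omega\phi(z_n)=O(1)$. Lemma \ref{expand} and $z_n^2=\ln n+O(1)$ give
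\[
\omega=\omega_n+O(1),\qquad \bar A=nH+\sqrt{nV}z_n+(\kappa-\tfrac12)\ln n+O(1).
\]
As $\delta_n=O(1/(z_n\sqrt n))$, we have $\bar A/(1-\delta_n)=\bar A+nH\delta_n+O(1)$. By \eqref{balance}, $nH\delta_n=\sqrt{nV}Q(z_n)/\phi(z_n)$. It remains to note that $1-\alpha=(1-\epsilon)/(1-\delta_n)$.
\end{IEEEproof}

\section{Achievability}
A variable-rate code $\mathcal C_n$ consists of a prefix-free set $\mathcal I$ of binary words, an encoder $f_n:\mathcal X^n\to\mathcal I$ and a decoder $g_n:\mathcal I\times\mathcal Y^n\to\mathcal X^n$. Let $\ell(x^n)=|f_n(x^n)|\ln2$. The rate and the error probability are
\[
r(\mathcal C_n)=\tfrac1n\E\ell(X^n),\qquad P_e(\mathcal C_n)=\Pr\{g_n(f_n(X^n),Y^n)\ne X^n\}.
\]
Thus $L_n(\epsilon)$ is the minimum of $nr(\mathcal C_n)$ subject to $P_e(\mathcal C_n)\le\epsilon$.

Our codes spend about $\frac{d-1}2\ln n$ nats on the type. The next lemma saves $\frac d2\ln n$ nats on the bin index.

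\begin{lemma}\label{count}
Let $x^n\in T_t$ and $W^n(y^n|x^n)>0$. Let $N(x^n,y^n)$ count the $\bar x^n\in T_t$ with $W^n(y^n|\bar x^n)\ge W^n(y^n|x^n)$. For a constant $C_0$,
\[
N(x^n,y^n)\le C_0\,n^{-d/2}\chi(y^n)\exp\Big\{(1-\theta)\sum_ij(x_i,y_i)+n\Lambda_t(\theta)\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
Consider the backward channel $B(x|y)=P(x)W_\theta(y|x)/q_\theta(y)$. On $\mathcal S$ it satisfies $-\ln B(x|y)=(1-\theta)j(x,y)+\Lambda_x(\theta)$, so $B\ge c$ there. The exponential in the lemma is $1/B^n(x^n|y^n)$. Draw $\bar X^n\sim B^n(\cdot|y^n)$ and put $S=\ln[W^n(y^n|\bar X^n)/W^n(y^n|x^n)]$. On $T_t$, the function $B^n(\cdot|y^n)$ is proportional to $W^n(y^n|\cdot)^{1-\theta}$. Hence
\[
N(x^n,y^n)B^n(x^n|y^n)=\E[e^{-(1-\theta)S};\ \bar X^n\in T_t,\ S\ge0].
\]
This is at most $1$, which settles the irregular case. For regular $y^n$ it suffices to show that
\begin{equation}\label{anti}
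\Pr\{\bar X^n\in T_t,\ l\le S<l+1\}\le Cn^{-d/2}
\end{equation}
for all $l$, and then to sum over $l=0,1,\dots$ with weights $e^{-l/2}$.

Let $\mathbf e_x$ be the unit vectors of $\mathbb R^{\mathcal X}$. To each triple $(x,x',y)$ with $(x,y),(x',y)\in\mathcal S$ attach the vector
\[
\big(\mathbf e_x-\mathbf e_{x'},\ \ln W(y|x)-\ln W(y|x')\big)\in\mathbb R^{d+1}.
\]
If $(\pi,\pi_0)$ is orthogonal to all of them, then $\pi(x)+\pi_0\ln W(y|x)$ depends only on $y$ on $\mathcal S$. By (A), $\pi_0=0$ and $\pi$ is constant. So there are $d$ linearly independent such vectors $\mathbf v_1,\dots,\mathbf v_d$. Denote their triples by $(x^{(i)},x'^{(i)},y^{(i)})$.

By regularity we can choose disjoint sets $\mathcal J_1,\dots,\mathcal J_d$ of $\lfloor\nu n/d\rfloor$ positions, with $y^n$ equal to $y^{(i)}$ on $\mathcal J_i$. Call a position in $\mathcal J_i$ {\em free} if $\bar X^n$ takes there a value in $\{x^{(i)},x'^{(i)}\}$. Let $n_i$ be the number of free positions in $\mathcal J_i$, and let $N_i$ be the number of those that carry $x^{(i)}$.

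Condition on the set of free positions and on all letters at the other positions. The $N_i$ are then independent binomial variables with $n_i$ trials and success probabilities in $[c,1-c]$. The vector formed by the letter counts of $\bar X^n$ and by $S$ equals a constant plus $\sum_iN_i\mathbf v_i$. By linear independence, the event in \eqref{anti} allows at most $C$ values of $(N_1,\dots,N_d)$. Each has conditional probability at most $C\prod_i(n_i+1)^{-1/2}$.

Finally, the $n_i$ are independent binomial variables with $\lfloor\nu n/d\rfloor$ trials and success probabilities at least $c$. So $\E(n_i+1)^{-1/2}\le(\E(n_i+1)^{-1})^{1/2}\le C/\sqrt n$, and \eqref{anti} follows.
\end{IEEEproof}

\subsection{Small Error Probability}
\begin{theorem}
Assume (A) and fix $E_0\in(0,E_{\rm cr})$. There is a constant $C$ such that, for all large $n$ and all $\epsilon\in[e^{-nE_0},\delta_n]$, some variable-rate code satisfies $P_e(\mathcal C_n)\le\epsilon$ and
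\[
nr(\mathcal C_n)\le F_n(\epsilon)+C.
\]
\end{theorem}
\begin{IEEEproof}
Take $z=Q^{-1}(\epsilon)$, so that $\delta=\epsilon$. This $z$ is in the permitted range because $Q(z)\le e^{-z^2/2}$. For each near type $t$, let $M_t$ be the least power of two with
\[
M_t\ge C_0\,n^{-d/2}\exp\Big\{K+n\sum_xt(x)a(x)\Big\}.
\]
The right side exceeds $1$ by \eqref{eta}. Assign the members of $T_t$ independently and uniformly to $M_t$ bins. The code works as follows.
\begin{quote}
Step 1: The encoder describes the type $t$ of $x^n$ by a Shannon code for the distribution $P^n(T_t)$.

Step 2: If $t$ is near, it appends the bin index of $x^n$. Otherwise it appends $x^n$ itself, in $\lceil n\log_2d\rceil$ bits.

Step 3: The decoder reads $t$. If $t$ is near, it outputs a member of the indicated bin that maximizes $W^n(y^n|\cdot)$. Otherwise it reads off $x^n$.
\end{quote}
The words form a prefix-free set, and their lengths do not depend on the random assignment.

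{\em Analysis of error probability:} Errors occur only for near types. Fix $x^n$ of a near type $t$ and let $\gamma=n\Gamma(t,s)$. By Lemma \ref{count} and \eqref{gup},
\[
N(x^n,Y^n)/M_t\le\chi(Y^n)e^{(1-\theta)(J-\gamma-K)}.
\]
The union bound and \eqref{tup} now show that, averaged over the assignment,
\begin{equation}\label{err}
\Pr\{\text{error}\,|\,X^n=x^n\}\le\E\min\{1,N(x^n,Y^n)/M_t\}\le\delta.
\end{equation}

{\em Analysis of length:} For near $t$, Stirling's formula and $D(t\|P)\le C\|t-P\|^2$ give $-\ln P^n(T_t)\le\frac{d-1}2\ln n+C(1+\Delta(x^n))$. Adding $\ln M_t$ yields
\begin{equation}\label{len}
\ell(x^n)\le A(x^n)+C(1+\Delta(x^n)).
\end{equation}
This also holds for the other types, where $\ell$ and $A$ are $O(n)$ and $\Delta\ge\eta^2n$. By \eqref{mean}, $\E\ell(X^n)\le F_n(\epsilon)+C$. By \eqref{err}, some assignment has $P_e\le\epsilon$.
\end{IEEEproof}

\subsection{Large Error Probability}
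\begin{theorem}
Assume (A). There is a constant $C$ such that, for all large $n$ and all $\epsilon\in[\delta_n,1]$, some variable-rate code satisfies $P_e(\mathcal C_n)\le\epsilon$ and
\[
nr(\mathcal C_n)\le G_n(\epsilon)+C.
\]
\end{theorem}
\begin{IEEEproof}
Take $E_0=E_{\rm cr}/2$, $z=z_n$ and $\alpha=(\epsilon-\delta_n)/(1-\delta_n)$. List the source sequences in order of decreasing $A(x^n)$. Discard the longest initial segment whose probability $\alpha'$ is at most $\alpha$. Every sequence has exponentially small probability, so $\alpha-1/n\le\alpha'\le\alpha$.

The encoder first sends one bit that tells whether $x^n$ is discarded. If it is not, the encoder continues with the random code of Theorem 1 for $\delta=\delta_n$. By \eqref{err}, some assignment has
\[
P_e\le\alpha'+(1-\alpha')\delta_n\le\alpha+(1-\alpha)\delta_n=\epsilon.
\]
Choose $\tau$ with $A\ge\tau$ on the discarded sequences and $A\le\tau$ on the others. By \eqref{len},
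\[
nr(\mathcal C_n)\le\E[A;\ X^n\text{ not discarded}]+C=\E\min\{A,\tau\}-\tau\alpha'+C.
\]
The three parts of Lemma \ref{trunc}, in turn, bound this by $R(\alpha')+C$, by $R(\alpha)+C$ and by $G_n(\epsilon)+C$.
\end{IEEEproof}

\section{Converse}
Both lower bounds come from one inequality, in which the multiplier $\mu$ puts a price on error probability. The lemma leaves $\mu$ free within a relative margin $n^{-1/4}$, and both regimes use this freedom.

\begin{lemma}\label{lagr}
Let $\mu=(1+\zeta)b\sqrt n/\phi(z)$ with $|\zeta|\le n^{-1/4}$. Every variable-rate code with $P_e(\mathcal C_n)\le\epsilon$ satisfies
\[
nr(\mathcal C_n)\ge\E\min\{A(X^n),\ \mu(1-\delta-1/n)\}-\mu(\epsilon-\delta)-C.
\]
\end{lemma}
\begin{IEEEproof}
Define
\[
\mathcal D_{x^n}=\{y^n:g_n(f_n(x^n),y^n)=x^n\},\qquad
\epsilon_{x^n}=1-W^n(\mathcal D_{x^n}|x^n),\qquad
\beta(x^n)=\frac{q_\theta^n(\mathcal D_{x^n})}{P^n(x^n)}.
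\]
Sequences with the same codeword have disjoint regions $\mathcal D_{x^n}$. Kraft's inequality therefore gives $\E[\beta(X^n)e^{-\ell(X^n)}]\le1$. Write $\ln^+=\max\{\ln,0\}$. Since $\ell\ge0$, we have $\ln^+\beta\le\ell+\ln^+(\beta e^{-\ell})\le\ell+\beta e^{-\ell}$. Thus
\[
nr(\mathcal C_n)\ge\E\ln^+\beta(X^n)-1.
\]
As $\E\epsilon_{X^n}\le\epsilon$ and $\E\Delta\le1$, it suffices to prove for every $x^n$ that
\begin{equation}\label{point}
\ln^+\beta+\mu(\epsilon_{x^n}-\delta)\ge\min\{A,\ \mu(1-\delta-1/n)\}-C(1+\Delta),
\end{equation}
where $\beta$, $A$ and $\Delta$ are evaluated at $x^n$.

From $Q(z)\le\phi(z)/z$ and $z\ge2$ we get $\mu\delta\le b\sqrt n$. If the type $t$ of $x^n$ is not near, then \eqref{point} holds because $A=O(n)$ and $\Delta\ge\eta^2n$. Assume now that $t$ is near. With $Y^n\sim W^n(\cdot|x^n)$ and $J$ as in Lemma \ref{tail}, the definition of $j$ gives
\begin{equation}\label{betaJ}
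\beta\ge\E[e^J;\ Y^n\in\mathcal D_{x^n}].
\end{equation}
Suppose that $|w-z|\le1$ and $\epsilon_{x^n}\le Q(w)$. By \eqref{tlow}, the event $\{J>\gamma-K,\ Y^n\in\mathcal D_{x^n}\}$ has probability at least $\phi(w)/\sqrt n$. So $\ln\beta\ge\gamma-w^2/2-\frac12\ln n-C$, and \eqref{glow} yields
\begin{equation}\label{fine}
\ln\beta\ge A+b\sqrt n\,(w-z)-C(1+\Delta).
\end{equation}
We distinguish four cases.

{\em i) $\epsilon_{x^n}<Q(z+1)$.} Use \eqref{fine} with $w=z+1$. The gain $b\sqrt n$ is at least $\mu\delta$, so \eqref{point} holds.

{\em ii) $\epsilon_{x^n}=Q(z+\xi)$ with $|\xi|\le1$.} For $0\le r\le1$ we have $e^{-zr-r^2/2}\le1-r/2$ and $e^{zr-r^2/2}\ge1+r$. Hence, for either sign of $\xi$,
\[
\frac{Q(z+\xi)-Q(z)}{\phi(z)}=-\int_0^\xi e^{-zr-r^2/2}\,dr\ge-\xi+\frac{\xi^2}4.
\]
It follows that
\[
b\sqrt n\,\xi+\mu(\epsilon_{x^n}-\delta)\ge b\sqrt n\Big(\frac{\xi^2}8-\zeta\xi\Big)\ge-2b\sqrt n\,\zeta^2\ge-2b.
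\]
Together with \eqref{fine} for $w=z+\xi$, this proves \eqref{point}.

{\em iii) $Q(z-1)<\epsilon_{x^n}\le1-1/n$.} By Hoeffding's inequality, $\Pr\{J<\E J-C\sqrt{n\ln n}\}\le1/(2n)$. So \eqref{betaJ} gives $\ln\beta\ge\E J-C\sqrt{n\ln n}-\ln(2n)$. Since $a(x)=\Lambda_x'(0)+O(s)$ and $z\ge z_n\ge c\sqrt{\ln n}$, we obtain $\ln\beta\ge A-Cz\sqrt n$. On the other hand,
\[
\mu(\epsilon_{x^n}-\delta)\ge\mu\int_{z-1}^{z-1/2}\phi(r)\,dr\ge\frac\mu2\,\phi\Big(z-\frac12\Big)\ge c\sqrt n\,e^{z/2}.
\]
This exceeds $Cz\sqrt n$ for large $n$, because $z\ge z_n\to\infty$. So \eqref{point} holds.

{\em iv) $\epsilon_{x^n}>1-1/n$.} The left side of \eqref{point} is at least $\mu(1-\delta-1/n)$.
\end{IEEEproof}

\subsection{Small Error Probability}
\begin{theorem}
Assume (A) and fix $E_0\in(0,E_{\rm cr})$. There is a constant $C$ such that, for all large $n$ and all $\epsilon\in[e^{-nE_0},\delta_n]$, every variable-rate code with $P_e(\mathcal C_n)\le\epsilon$ satisfies
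\[
nr(\mathcal C_n)\ge F_n(\epsilon)-C.
\]
\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{lagr} with $z=Q^{-1}(\epsilon)$ and $\zeta=n^{-1/4}$. With $\tau=\mu(1-\epsilon-1/n)$ it gives
\[
nr(\mathcal C_n)\ge\bar A-\E\max\{A-\tau,0\}-C,
\]
and $\bar A=F_n(\epsilon)$. By \eqref{balance},
\[
\mu=(1+n^{-1/4})\,nH\,\frac b{\sqrt V}\,e^{(z^2-z_n^2)/2}.
\]
If $z\le2z_n$, Lemma \ref{expand} shows that $\tau\ge nH+Hn^{3/4}-C\sqrt{n\ln n}$ and $\bar A\le nH+C\sqrt{n\ln n}$. If $z>2z_n$, then $\tau\ge cn^{5/2}$ while $\bar A\le Cn$. In both cases $\tau-\bar A\ge cn^{3/4}$. Hoeffding's inequality gives $\Pr\{A>\tau\}\le e^{-c\sqrt n}$. Since $A\le Cn$, the subtracted expectation is bounded.
\end{IEEEproof}

\subsection{Large Error Probability}
\begin{theorem}
Assume (A). There is a constant $C$ such that, for all large $n$ and all $\epsilon\in[\delta_n,1]$, every variable-rate code with $P_e(\mathcal C_n)\le\epsilon$ satisfies
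\[
nr(\mathcal C_n)\ge G_n(\epsilon)-C.
\]
\end{theorem}
\begin{IEEEproof}
Take $E_0=E_{\rm cr}/2$, $z=z_n$ and $\alpha=(\epsilon-\delta_n)/(1-\delta_n)$. By part 3 of Lemma \ref{trunc}, it suffices to show $nr(\mathcal C_n)\ge R(\alpha)-C$.

First let $1/n\le\alpha\le1-1/n$. Put $\tau=\bar A+\omega Q^{-1}(\alpha)$ and $\mu=\tau/(1-\delta_n)$. By Lemma \ref{expand} and \eqref{balance}, both $\mu$ and $b\sqrt n/\phi(z_n)$ equal $nH+O(\sqrt{n\ln n})$. So Lemma \ref{lagr} applies, with $\zeta=O(\sqrt{\ln n/n})$. Here $\mu/n=O(1)$ and $\mu(\epsilon-\delta_n)=\tau\alpha$. With part 1 of Lemma \ref{trunc} we conclude that
\[
nr(\mathcal C_n)\ge\E\min\{A,\tau\}-\tau\alpha-C\ge R(\alpha)-C.
\]

If $\alpha<1/n$, the code also meets the weaker error constraint that corresponds to $\alpha=1/n$. Hence $nr(\mathcal C_n)\ge R(1/n)-C$, and part 2 of Lemma \ref{trunc} gives the claim. If $\alpha>1-1/n$, then $R(\alpha)\le C$ and the claim is trivial.
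\end{IEEEproof}

\subsection{The Resulting Redundancy}
Theorems 1--4 prove \eqref{main}. We record three consequences. The last one gives the exact range in which a law of the form found in \cite{he} holds.

\begin{corollary}
Assume (A) and fix $E_0\in(0,E_{\rm cr})$.
\begin{enumerate}
\item Uniformly for $e^{-nE_0}\le\epsilon\le\delta_n$, with $z=Q^{-1}(\epsilon)$,
\[
L_n(\epsilon)=nH+\sqrt{nV}\,z+\kappa z^2-\tfrac12\ln n+O(1+z^3/\sqrt n).
\]
\item Uniformly for $\delta_n\le\epsilon\le1$,
\[
L_n(\epsilon)=(1-\epsilon)\big(nH+\sqrt{Vn\ln n}\big)-\sqrt{nU}\,\Psi(\epsilon)+O\big(\sqrt{n/\ln n}\big).
\]
\item Let $\epsilon_n\to0$ and $-\ln\epsilon_n=o(n)$. The redundancy is asymptotic to $\sqrt{-2V\ln\epsilon_n/n}$ if and only if $\epsilon_n=o(\sqrt{\ln n/n})$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part 1 follows from \eqref{main} and Lemma \ref{expand}. Part 2 follows from \eqref{main}, because $z_n=\sqrt{\ln n}+O(1/\sqrt{\ln n})$, $Q(z_n)/\phi(z_n)\le1/z_n$ and $\omega_n=\sqrt{nU}+O(z_n)$.

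For part 3, consider first the $n$ with $\epsilon_n\le\delta_n$. Along these both statements hold, by part 1 and $z\sim\sqrt{-2\ln\epsilon_n}=o(\sqrt n)$. Along the remaining $n$, put $\xi_n=\epsilon_n\sqrt{n/\ln n}$. Part 2 gives
\[
L_n(\epsilon_n)-nH=\big(\sqrt V-\xi_nH+o(1)\big)\sqrt{n\ln n}.
\]
If $\xi_n$ is unbounded, this is negative infinitely often and the asymptotic law fails. If $\xi_n$ is bounded, then $-2\ln\epsilon_n\sim\ln n$, and the law holds exactly when $\xi_n\to0$.
\end{IEEEproof}

\end{document}
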